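# The STAR Automaton With Deterministic Reward: A Short Proof of the ϵ-Optimality Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the theorem of Economides and Kehagias on the STAR automaton with $r$ actions, depth $D$, and deterministic reward in a stationary environment. The theorem asserts ϵ-optimality when penalty is deterministic and the least penalty probability $c^*$ is below $1/2$, and also when each penalty is treated as a reward with probability $\delta\in(1/2,1)$. We compare each state of a suboptimal branch with a single state, the deepest one of a best branch. No formula for the action probabilities is needed. One argument covers both parts of the theorem, including tied actions and penalty probabilities equal to 0, 1/2, or 1. A few more lines show that, if $0\le\delta<1$ and $(1-\delta)c^*\le 1/2$, the limiting cost exceeds $c^*$ by at most $(r-1)/(D+1)$.**

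***Index Terms*—ϵ-optimality, finite Markov chains, learning automata, stationary environment.**

## I. Introduction

A learning automaton repeatedly tries one of several actions and uses the resulting rewards and penalties to favor the action which is penalized least often [1]. Tsetlin [2] showed that a fixed machine with finitely many states can do this almost perfectly, provided that its memory is deep enough and some action has penalty probability at most $1/2$. Krylov [3] removed the second requirement by randomizing the reaction to a penalty.

The STAR automaton of Economides and Kehagias [4] belongs to the same family. It has one branch of $D$ states for each action, and the branches meet at a neutral state. Theorem 1 of [4] gives two sufficient conditions for its ϵ-optimality.

The proof in [4], which is the only one for STAR known to us, first finds the equilibrium exactly. It solves a three-term recurrence with two boundary conditions on each branch, normalizes the solution, and obtains the action probabilities. It then writes the ratio of two action probabilities as a quotient of geometric sums, evaluates the sums, and finds the limit by cases. Exact computation is also the customary method for related automata; see [1] and, more recently, [5, Lemma 1].

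In this paper, we show that the computation can be omitted. *Every state of a suboptimal branch is exponentially less probable than the deepest state of a best branch, and the latter has probability at most one.* To see this, it is enough to follow the path between the two states.

The tool we use along the path is classical: in equilibrium, the probability flows across a cut are equal in the two directions [6, Lemmas 1.4 and 1.5]. Hellman and Cover [7], [8] used this principle to bound ratios of state probabilities in finite-memory learning. For STAR, it gives the relation between neighboring states which is derived from the recurrence in [4, eq. (62)]. We claim no novelty for that relation, and we prove it below. Our contribution is the short passage from it to the theorem, and to a bound which does not depend on the gaps between the penalty probabilities.

Section II fixes the definitions. Section III describes the automaton and contains the whole proof. Section IV, which is not needed for that proof, gives the uniform bound and a converse. Section V compares the argument with the original one.

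## II. Fundamentals

A *stationary environment* is specified by penalty probabilities $c_1,\ldots,c_r\in[0,1]$. At time $n$ the automaton selects an action $\alpha(n)\in\{1,\ldots,r\}$. Given the past and $\alpha(n)=i$, it is penalized with probability $c_i$ and rewarded otherwise. We number the actions so that
$$c_1=c^*=\min_i c_i,$$
and call action $i$ *suboptimal* if $c_i>c_1$. There may be several best actions.

The *average cost* $M(n)$ has expectation $E[M(n)]=\sum_i c_i\Pr[\alpha(n)=i]$. For an automaton of depth $D$, we write
$$p_i^{(D)}=\lim_{n\to\infty}\Pr[\alpha(n)=i],\qquad M^{(D)}=\lim_{n\to\infty}E[M(n)].$$
These limits exist for STAR (Section III-B), and they satisfy
$$M^{(D)}-c^*=\sum_{i:\,c_i>c_1}(c_i-c_1)\,p_i^{(D)}. \tag{1}$$

The automaton is *ϵ-optimal* in the given environment if, for every $\epsilon>0$, we have $M^{(D)}<c^*+\epsilon$ for all sufficiently large $D$. By (1), this holds exactly when $p_i^{(D)}\to0$ as $D\to\infty$ for every suboptimal $i$. If the best action is unique, this is the same as $p_1^{(D)}\to1$.

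## III. STAR$^{(D)}$

### A. State Transitions

Fix $D\ge1$. There is a neutral state $(0,0)$, of depth 0, in which the action is drawn uniformly at random. The other states are the pairs $(i,d)$ with $1\le i\le r$ and $1\le d\le D$. State $(i,d)$ has depth $d$ and always selects action $i$. The initial distribution is arbitrary.

After selecting action $i$ at depth $d$, the automaton makes one of two moves.

1) An *outward* move leads to $(i,\min\{d+1,D\})$.
2) An *inward* move leads to $(i,d-1)$ if $d\ge2$, and to $(0,0)$ if $d\le1$.

A reward always causes an outward move (*deterministic reward*). A penalty causes an outward move with probability $\delta$ and an inward move otherwise. Penalty is called *deterministic* if $\delta=0$ and *probabilistic* if $0<\delta<1$. As in [4], the value $\delta=1$ is excluded. Thus the move which follows action $i$ is inward with probability
$$q_i=(1-\delta)c_i$$
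and outward with probability $1-q_i$. Note that $q_i>q_1\ge0$ for every suboptimal $i$.

### B. Equilibrium

We use one textbook fact [9, Ch. XV]: *if every closed communicating class of a finite Markov chain is aperiodic, then its distribution at time $n$ converges, for any initial distribution.* To apply it, consider a state which can select action $i$. If $q_i>0$, inward moves lead to $(0,0)$, which then has a self-loop. If $q_i=0$, outward moves lead to $(i,D)$, which then has a self-loop. Hence every closed class contains a self-loop and is aperiodic.

For $1\le i\le r$ and $0\le d\le D$, let $x_{i,d}(n)$ be the probability that at time $n$ the automaton is at depth $d$ and selects action $i$. Let $x_{i,d}$ be its limit. Then $p_i^{(D)}=\sum_{d=0}^{D}x_{i,d}$ and, since the neutral state treats all actions alike,
$$x_{1,0}=x_{2,0}=\cdots=x_{r,0}. \tag{2}$$

For $d<D$, the set $\{(i,d+1),\ldots,(i,D)\}$ is entered only by an outward move after action $i$ at depth $d$. It is left only by an inward move from $(i,d+1)$. Between times $n$ and $n+1$, its probability therefore changes by $(1-q_i)x_{i,d}(n)-q_ix_{i,d+1}(n)$. This change tends to zero, so
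$$(1-q_i)\,x_{i,d}=q_i\,x_{i,d+1},\qquad d=0,\ldots,D-1. \tag{3}$$

### C. ϵ-Optimality

We can now prove the theorem. Throughout, $0^0=1$.

*Theorem 1 (Economides and Kehagias [4]):* Consider STAR$^{(D)}$ with deterministic reward in a stationary environment. It is ϵ-optimal under either of the following conditions:

i) $\delta=0$ and $c^*<1/2$;

ii) $1/2<\delta<1$.

*Proof:* Either condition gives $q_1<1/2$. Fix a suboptimal action $i$. Since $q_1<1/2$ and $q_1<q_i$, both of the numbers
$$a=\frac{q_1}{1-q_1},\qquad b=a\cdot\frac{1-q_i}{q_i}$$
lie in $[0,1)$, and neither depends on $D$. Applying (3) inward along branch 1 gives $x_{1,0}=a^Dx_{1,D}$. Applying (2), and then (3) outward along branch $i$, gives
$$x_{i,d}=a^{D-d}\,b^{d}\,x_{1,D},\qquad d=0,\ldots,D. \tag{4}$$
Since $x_{1,D}\le1$, we conclude that
$$p_i^{(D)}\le(D+1)\max\{a,b\}^{D}\longrightarrow0\quad\text{as }D\to\infty.\qquad\blacksquare$$

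## IV. A Uniform Bound

The exponential estimate above is weak when $c_i$ is close to $c_1$. In that case, however, selecting action $i$ costs little. Identity (4) shows that the two effects offset each other. Below, $M_0=(1/r)\sum_i c_i$ is the cost of selecting actions uniformly at random.

*Theorem 2:* Consider STAR$^{(D)}$ with deterministic reward, $0\le\delta<1$, and $D\ge1$ in a stationary environment. Let $q_1=(1-\delta)c^*$.

i) If $q_1\le1/2$, then
$$M^{(D)}-c^*\le\frac{r-1}{D+1}. \tag{5}$$

ii) If $q_1>1/2$, then
$$M^{(D)}-c^*\ge\left(2-\frac1{q_1}\right)(M_0-c^*). \tag{6}$$

Consequently, unless all the $c_i$ are equal, the automaton is ϵ-optimal if and only if $(1-\delta)c^*\le1/2$.

*Proof:* i) Fix a suboptimal $i$ and define $a$ and $b$ as before. The derivation of (4) is unchanged. Now $a\le1$ and $b\le q_1/q_i=c_1/c_i$, so that
$$1-b\ge\frac{c_i-c_1}{c_i}\ge c_i-c_1>0.$$
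The sequence $x_{1,d}=a^{D-d}x_{1,D}$ is nondecreasing in $d$, and the sequence $b^d$ is nonincreasing. Hence $(b^d-b^e)(x_{1,d}-x_{1,e})\le0$ for all $d,e\in\{0,\ldots,D\}$. Summing over $d$ and $e$ gives Chebyshev's sum inequality [10, Sec. 2.17]:
$$(D+1)\sum_{d=0}^{D}b^dx_{1,d}\le\left(\sum_{d=0}^{D}b^d\right)\left(\sum_{d=0}^{D}x_{1,d}\right).$$
By (4), the left side equals $(D+1)p_i^{(D)}$. The right side is at most $1/(1-b)\le1/(c_i-c_1)$. Thus each term of (1) is at most $1/(D+1)$, and (5) follows.

ii) Let $u$ be the common value in (2), and put $g=(1-q_1)/q_1<1$. Since $q_i\ge q_1$, (3) gives $x_{i,d}\le g^du$ for all $i$ and $d$. Summing, we obtain $1\le ru/(1-g)$. Also $p_i^{(D)}\ge u$ for every $i$, so (1) yields
$$M^{(D)}-c^*\ge ru\,(M_0-c^*)\ge(1-g)(M_0-c^*).$$
This is (6). The final assertion follows because $M_0>c^*$ unless all the $c_i$ are equal. ∎

In particular, when $1/2\le\delta<1$, any depth $D\ge(r-1)/\epsilon$ achieves $M^{(D)}<c^*+\epsilon$ in all stationary environments with $r$ actions simultaneously.

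To see how tight (5) is, take $r\ge2$, $\delta=0$, $c_1=1/2$, and $c_2=\cdots=c_r=1$. By (2) and (3), the $D+r$ numbers $x_{1,0},\ldots,x_{1,D},x_{2,0},\ldots,x_{r,0}$ are equal and all the others vanish. Hence
$$M^{(D)}-c^*=\frac{r-1}{2(D+r)}.$$
Over the range of parameters covered by part i), the bound (5) is therefore sharp to within a factor which tends to 2 as $D\to\infty$ with $r$ fixed.

## V. Conclusions

We have proved the ϵ-optimality theorem for STAR with deterministic reward by comparing state probabilities along one path. Like the proof in [4], ours relies on the convergence theorem for finite Markov chains. It is simpler in three respects.

1) It does not determine the equilibrium distribution or the action probabilities. The linear system and its normalization [4, eqs. (60)–(65)] are replaced by the flow identity (3) and the inequality $x_{1,D}\le1$.
2) It evaluates no geometric sum. The quotient [4, eq. (55)] and the case analysis of its limit are replaced by one bound on all the terms (4).
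3) The comparison has no exceptional values. As written, the calculation in [4] needs a unique best action, and its divisions need $q_i\ne0$ and $q_i\ne1/2$. Our proof of Theorem 1 divides only by $1-q_1$ and by $q_i$ for suboptimal $i$, and these are positive under its hypotheses.

The same relations give the uniform bound and the exact range of ϵ-optimality in Theorem 2. All of these results concern the limit $n\to\infty$ in a stationary environment. They do not address the speed of convergence or the switching environments simulated in [4].
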